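# The Approximability of Optimal Transport With Tempered Exponential Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport with tempered exponential measures comes with two costs: (i) the expected cost, which is Kantorovich's linear program, and (ii) the measured cost, which is concave and rewards sparse plans, but has lacked algorithms with useful guarantees. We prove a dichotomy for the measured cost that covers every ground cost $\|x-y\|^p$ in every fixed dimension $d$. If $p\le1$ or $d=1$, it has a quasi-polynomial time approximation scheme. In all other cases, including squared distance in the plane, it cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial time algorithms. For an arbitrary metric, we obtain the ratio $O(\log^{1+\varepsilon}n)$ in polynomial time. Our plans meet the marginals exactly. The algorithms extend to the regularized measured cost, at the price of an additive constant in the ratio.

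## 1 Introduction

Two features are often wanted from an optimal transport (OT) plan: it should be sparse, and it should be cheap to compute. Entropic regularization (Cuturi 2013) gives up the first to obtain the second. Amid, Nielsen, Nock, and Warmuth (2023) proposed to recover both by lifting OT to tempered exponential measures (TEMs). Their sparsity theorem concerns a regularized form of a new objective, the *measured cost*, which charges $M_{ij}P_{ij}^{1/(2-t)}$ for moving mass $P_{ij}$ from $i$ to $j$.

For $t<1$, this objective is concave in the plan. Amid et al. approximate its regularized version by Sinkhorn balancing of a seed matrix. They assess the error experimentally, and they observe that the seed may become infeasible when the regularization is weak. This leaves open whether any efficient algorithm can find a nearly optimal plan. To our knowledge, the best available ratio was polynomial in the number $n$ of points, even on the line.

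We show that the answer depends sharply on the ground cost. In the plane, the cost $\|x-y\|$ allows any ratio $1+\varepsilon$ in quasi-polynomial time, while every exponent $p>1$ makes the problem hard to approximate within an almost polynomial factor. The triangle inequality alone is enough for a nearly logarithmic ratio in polynomial time. Classical OT has no such threshold, since it is a linear program for every ground cost.

The body of the paper states and discusses the results. Complete proofs are in the appendix.

## 2 Definitions

### The Measured Cost

Fix $t\in[0,1)$ and put $\alpha\doteq t^*=1/(2-t)$. The proofs use only $0<\alpha<1$. Given marginals $r,c\in\mathbb R_+^n$ of equal total mass, a *plan* is a non-negative matrix with row sums $r$ and column sums $c$. Rows are *sources* and columns are *sinks*.

The TEM associated with a plan $P$ is the entrywise power $\tilde P=P^\alpha$. For a cost matrix $M\in\mathbb R_+^{n\times n}$, the measured cost of Amid et al. is
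$$\mathrm{opt}\doteq\min_P J(P),\qquad J(P)\doteq\langle\tilde P,M\rangle=\sum_{ij}M_{ij}P_{ij}^\alpha. \tag{1}$$
For probability vectors $r,c$, let $Q\doteq rc^\top$. The *regularized measured cost* adds $1/\lambda$ times the tempered relative entropy to the independence table:
$$\mathrm{opt}_\lambda\doteq\min_P\; J(P)+\frac{\mathcal D(P)}{\lambda(1-t)},\qquad \mathcal D(P)\doteq1-\sum_{ij}P_{ij}^\alpha Q_{ij}^{1-\alpha}. \tag{2}$$
A *$\beta$-approximation* is a plan whose cost is at most $\beta$ times the optimum.

### Vertices and the Linear Start

The function $J$ is monotone, concave, subadditive and homogeneous of degree $\alpha$. We may therefore scale rational marginals in (1) to integers.

If the support of a plan contains a cycle, we can push mass around it until an entry vanishes. By concavity, one of the two directions does not increase $J$. We call the repetition of this step *pruning*. It ends at a vertex of the transport polytope, which is integral and is supported on a forest with at most $2n-1$ entries.

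Every plan satisfies $\langle P,M^{1/\alpha}\rangle^\alpha\le J(P)$. Every vertex also satisfies $J(P)\le(2n)^{1-\alpha}\langle P,M^{1/\alpha}\rangle^\alpha$, by Hölder's inequality. An optimal vertex for the linear cost $M^{1/\alpha}$ is thus a $(2n)^{1-\alpha}$-approximation. We call it the *linear start* and denote its cost by $J_0$, so that
$$\mathrm{opt}\le J_0\le2n\cdot\mathrm{opt}. \tag{3}$$
We always assume $J_0>0$, since otherwise the linear start is optimal.

**Remark 1.** Marginals are given in binary, and running times omit a factor polynomial in the input length. As usual in geometric optimization, evaluating and comparing real costs takes unit time. Hidden constants may depend on the fixed parameters $t,p,d$, which are rational. Logarithms are in base 2, and $n\ge2$. Randomized algorithms always return a plan and meet their guarantee with probability at least $1/2$.

## 3 Related Work

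For metric $M$, the measured cost coincides with the quasimetric $J_\alpha$ of Xia (2009), who showed that it induces the distance of branched transport. In branched transport and buy-at-bulk network design, flows may merge at intermediate points. There, tree embeddings give an $O(\log n)$ ratio (Awerbuch and Azar 1997; Fakcharoenphol, Rao, and Talwar 2004), and Czumaj et al. (2011) gave a Euclidean quasi-polynomial scheme for polynomially bounded demands.

These results do not apply to (1), where mass travels directly and each point can send and receive only its own mass. For instance, $n-1$ nearly coincident sources of equal mass, with one sink at distance 1, have measured cost about $n^{1-\alpha}$ and branched cost about 1. Conversely, branched transport in a finite metric is the special case of (1) in which a large common mass is added to $r_i$ and $c_i$ at every point. On a tree the branched flow is forced, whereas (1) remains NP-hard.

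Indeed, for constant $M$, problem (1) is minimum Rényi entropy coupling, which is NP-hard (Kovačević, Stanojević, and Šenk 2015). For minimum entropy couplings, majorization gives constant additive error (Cicalese, Gargano, and Vaccaro 2019), and approximation schemes are now known (Compton 2025; see also arXiv:2612.12535). That line of work has no ground cost.

The limit $\alpha=0$ is fixed charge transportation. Chen, Li, and Liang (2025) prove $\log^{2-\varepsilon}n$ hardness for general costs. They obtain constant ratios for special cost structures, or when the marginals may be violated. Even, Kortsarz, and Slany (2005) proved Label Cover hardness for fixed-cost flow in directed capacitated networks. Our lower bound starts from a network of that kind. Its new part is the realization of the network by points in the plane, with no arcs or capacities in the input.

We also use three familiar devices: averaging over shifted windows (Hochbaum and Maass 1985), rounding the states of a dynamic program (Ibarra and Kim 1975), and cutting masses into geometrically rounded packets, as in Compton's scheme.

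## 4 Beyond Linear Programming With TEMs

### A Dichotomy for Power Costs

**Theorem 1.** *Fix $d\ge1$ and $p>0$, and let $M_{ij}=\|x_i-x_j\|^p$ for input points $x_1,\dots,x_n\in\mathbb R^d$.*

1. *If $p\le1$ or $d=1$, a randomized algorithm finds a $(1+\varepsilon)$-approximation of (1) in time $2^{(\log n/\varepsilon)^{O(1)}}$, for every $\varepsilon\in(0,1)$.*
2. *If $p>1$ and $d\ge2$, approximating the value of (1) within any constant is NP-hard. For every fixed $\varepsilon\in(0,1)$, no (randomized) quasi-polynomial time algorithm approximates it within $2^{\log^{1-\varepsilon}n}$, unless all of NP has (randomized) quasi-polynomial time algorithms.*

The positive part is a special case of the next result.

**Theorem 2.** *The algorithmic conclusion of Theorem 1(1) holds for each of the following cost matrices:*

- *a metric of bounded doubling dimension;*
- *the shortest-path metric of a weighted graph excluding a fixed minor;*
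- *$|x_i-x_j|^p$ on the line, for any fixed $p>0$.*

### General Metric Costs

**Theorem 3.** *Let $M$ be any metric matrix and let $2\le B\le n$. A randomized algorithm finds an $O(B\log n)$-approximation of (1) in time $n^{O(1)}(\log n)^{O(\log n/\log B)}$. In particular, for $\varepsilon\in(0,1]$, the ratio $O(\log^{1+\varepsilon}n)$ is attained in time $n^{O(1/\varepsilon)}$.*

After pruning, the plans of Theorems 1–3 have at most $2n-1$ non-zero entries.

### Regularized Costs

**Theorem 4.** *There is a constant $C_t$ with the following property. For every non-negative $M$ and every $\lambda>0$, any $\beta$-approximation of (1) can be turned in polynomial time into a $(\beta+C_t)$-approximation of (2).*

Theorem 3 therefore holds for (2), uniformly in $\lambda$, and Theorem 2 gives a constant ratio for (2). Since $0\le\mathcal D\le1$, taking $\lambda$ large shows that the hardness in Theorem 1 also holds for (2).

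### Interpretation of the Threshold

When $p>1$, a long row of light atoms, each both a source and a sink, can pass mass along at almost no cost. The whole row then behaves as one node of a network. A heavy source on one row and a heavy sink on another behave as a directed arc with a capacity. This arc can jump over other rows without leaking into them, because concavity makes it expensive to exchange mass with light atoms. The plane can thus hold a highly non-planar network. When $p\le1$, the triangle inequality prevents the first of these effects.

## 5 Algorithms for the Measured Cost

### Reduction to Small Integer Masses

Rounding the marginals is unsafe, as a tiny mass that must travel far can dominate the cost. Instead, we repeatedly re-solve one window of mass scales in the current plan. This works for every cost matrix.

**Proposition 1.** *Fix $M$, $\beta\ge1$ and $\varepsilon\in(0,1]$. There is a bound $N=n^{O(\beta/\varepsilon)}$ with the following property. If an oracle gives $\beta$-approximations for $M$ and all integer marginals of total mass at most $N$, then $\mathrm{poly}(n,\beta,1/\varepsilon)$ calls and operations give a $(1+\varepsilon)\beta$-approximation for arbitrary marginals.*

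### Costs With a Host of Small Treewidth

A *host* for $M$ is a directed graph with non-negative arc lengths, with the sources and sinks placed at vertices, such that $\mathrm{dist}(i,j)\ge M_{ij}$ for every source $i$ and sink $j$.

**Proposition 2.** *Given a host of polynomial size and treewidth $\tau\ge1$, and integer marginals of total mass $N\ge2$, one can find a plan $P$ with*
$$J(P)\le(1+\varepsilon)\min_X\sum_{ij}\mathrm{dist}(i,j)X_{ij}^\alpha$$
*in time $n^{O(1)}N^{O(\tau\varepsilon^{-1/\alpha}\log N)}$, for every $\varepsilon\in(0,1)$.*

### Ultrametric Costs

Proposition 2 takes quasi-polynomial time even on a tree. Two further ideas give polynomial time.

First, a cluster of an ultrametric should always export its largest remaining pieces of mass. A majorization argument then lets us replace plans by solutions of a monotone system of inequalities.

Second, this system can be rounded very coarsely if we round the *difference* from the current solution. Each variable then takes only polylogarithmically many values, and feasibility remains exact. Each round halves the excess of the cost over a constant multiple of the optimum.

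**Proposition 3.** *Let $M$ be an ultrametric whose non-zero values are integer powers of $B\in[2,n]$. A deterministic algorithm finds a $20$-approximation of (1) in time $n^{O(1)}(\log n)^{O(\log n/\log B)}$.*

> **Algorithm 1: Measured cost for a metric $M$**
>
> 1. Sample an ultrametric dominating $M$, and round it up to powers of $B$.
> 2. Let $P$ be the linear start for this ultrametric.
> 3. For each window of $O(\log n)$ binary scales, extract the corresponding part of $P$. Re-solve it by $O(\log n)$ rounds of the rounded dynamic program.
> 4. Keep the best replacement if it improves $P$, and prune.
> 5. Repeat steps 3–4 for $O(n\log n)$ rounds, and return $\tilde P=P^\alpha$.

## 6 Conclusions

We classified all Euclidean power costs into those for which the measured cost has a quasi-polynomial approximation scheme and those for which it is almost polynomially hard. We also gave a polynomial time, nearly logarithmic approximation for every metric. The algorithms establish what is possible in principle, and they are much slower than Sinkhorn balancing. Three questions remain open: a constant ratio for all metrics, a polynomial time scheme in Theorem 2, and a ratio $1+\varepsilon$ for the regularized cost.

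---

# Appendix

## A A Primer on Embeddings and Label Cover

We use three published results. The *aspect ratio* $\Delta$ of a metric is its largest distance divided by its smallest non-zero distance.

**Fact 1** (Fakcharoenphol, Rao, and Talwar 2004). Given an $n$-point metric $M$, one can sample in polynomial time an ultrametric $T\ge M$ with $\mathbb E\,T_{ij}\le O(\log n)M_{ij}$ for all $i,j$.

**Fact 2** (Talwar 2004; Cohen-Addad et al. 2023, Theorem 1.1). Let $M$ be an $n$-point metric of bounded doubling dimension, or the metric of a connected weighted graph excluding a fixed minor. One can sample in polynomial time a weighted graph containing the $n$ points, of treewidth $(\log(n\Delta)/\varepsilon)^{O(1)}$, such that $\mathrm{dist}(i,j)\ge M_{ij}$ always and $\mathbb E\,\mathrm{dist}(i,j)\le(1+\varepsilon)M_{ij}$.

An instance of *Label Cover* consists of a bipartite graph $(V_1,V_2,E)$ without isolated vertices, an alphabet $\Sigma$, and a relation $R_e\subseteq\Sigma^2$ for each edge. Its size is $L\doteq|E||\Sigma|^2$. Its value is the largest fraction of edges whose relations are satisfied by one labeling of the vertices.

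**Fact 3** (Arora et al. 1998; Raz 1998). For each constant $s>0$, distinguishing value 1 from value at most $s$ is NP-hard. For each fixed $\gamma\in(0,1)$, SAT reduces in quasi-polynomial time to the same problem with $s=2^{-\log^{1-\gamma}L}$.

## B Proofs

### Proof of Proposition 1

Let $P$ be the current vertex and $X$ an optimal vertex. We index entries by $e$. For an integer $K$ to be chosen and each $j\in\mathbb Z$, define
$$P^j_e\doteq2^j\left\lfloor\min(P_e,2^{j+K})/2^j\right\rfloor.$$
The matrix $2^{-j}P^j$ is integral and has total mass at most $N\doteq2n2^K$. By homogeneity, the oracle gives a $\beta$-approximation $Y^j$ for the marginals of $P^j$.

We consider the candidate plans $P-P^j+Y^j$ for $j$ in
$$\mathcal I\doteq\{j:\ 2^j\le P_e<2^{j+K}\text{ for some }e\}.$$
Each positive entry contributes exactly $K$ indices, so $|\mathcal I|\le2nK$.

**Step 1: comparison plans.** The matrix $X-P$ has zero marginals and at most $4n$ non-zero entries. Flow decomposition writes it as $\sum_s\zeta_sC_s$ with at most $4n$ terms. Here $\zeta_s>0$, and each $C_s$ is a $\pm1$ alternating cycle whose signs agree with those of $X-P$. Put
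$$X^j\doteq P^j+\sum_{s:\ \zeta_s\le2^{j+K}/(4n)}2^j\lfloor\zeta_s/2^j\rfloor\,C_s.$$
The amount subtracted from an entry $e$ is a multiple of $2^j$ and is at most $\min(P_e,2^{j+K})$. It is therefore at most $P^j_e$. So $X^j$ is a plan with the marginals of $P^j$, and $J(Y^j)\le\beta J(X^j)$.

**Step 2: their total cost.** Summing a geometric series gives, for $y\ge0$ and $R\ge1$,
$$\sum_{j:\ 2^j\le y}\min(y,R2^j)^\alpha\le(\log R+O(1))\,y^\alpha. \tag{4}$$
Every entry of $X^j$ is a multiple of $2^j$.

If $X_e\ge P_e$, then $X^j_e\le\min(X_e,2^{j+K+1})$, and it vanishes unless $2^j\le X_e$. By (4), $\sum_j(X^j_e)^\alpha\le(K+O(1))X_e^\alpha$.

If $X_e<P_e$, we split the indices into two groups.

- For $2^{j+K}<4nP_e$, we have $X^j_e\le\min(P_e,2^{j+K})$. These indices contribute $O(\log n)P_e^\alpha$.
- For $2^{j+K}\ge4nP_e$, every cycle through $e$ has $\zeta_s\le P_e$ and is included in $X^j$. Hence $X^j_e\le X_e+\min(P_e,4n2^j)$. The entry vanishes unless $2^j\le P_e$, which leaves at most $K$ indices. By (4), they contribute at most $KX_e^\alpha+O(\log n)P_e^\alpha$.

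Multiplying by $M_e$, summing, and using $\mathrm{opt}\le J(P)$ gives
$$\sum_jJ(X^j)\le K\cdot\mathrm{opt}+O(\log n)J(P).$$

**Step 3: progress.** For the $K$ indices with $2^j\le P_e<2^{j+K}$, we have $P_e-P^j_e<2^j$. The sum of $2^{j\alpha}$ over these indices is $O(P_e^\alpha)$. Therefore
$$\sum_{j\in\mathcal I}\big(J(P)-J(P-P^j)\big)\ge(K-O(1))J(P).$$
By subadditivity, there is a constant $C$ such that
$$\sum_{j\in\mathcal I}\big(J(P)-J(P-P^j+Y^j)\big)\ge(K-C\beta\log n)J(P)-\beta K\cdot\mathrm{opt}.$$
Take $K=\lceil4C\beta\log n/\varepsilon\rceil$. If $J(P)>(1+\varepsilon)\beta\cdot\mathrm{opt}$, then $\beta\cdot\mathrm{opt}\le(1-\varepsilon/2)J(P)$, so the right-hand side is at least $K\varepsilon J(P)/4$. The best candidate then costs at most $(1-\varepsilon/(8n))J(P)$.

Begin with the linear start. In each round, keep the best of $P$ and the candidates, and prune. By (3), $O(n\log n/\varepsilon)$ rounds suffice. ∎

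### Proof of Proposition 2

Let $\delta=(\varepsilon/2)^{1/\alpha}$. Let $\mathcal S$ be the set of integers $\lceil(1+\delta)^k\rceil\le N$ with $k\ge0$, so that $|\mathcal S|=O(\delta^{-1}\log N)$.

Subtracting from an integer $y\in[1,N]$ the largest element of $\mathcal S$ not exceeding it leaves at most $\delta y$. Repeating this cuts $y$ into *packets* with sizes $s_k\in\mathcal S$ such that
$$\sum_ks_k^\alpha\le\frac{y^\alpha}{1-\delta^\alpha}\le(1+\varepsilon)y^\alpha. \tag{5}$$

Attach each source to the host as a new pendant vertex with one outgoing arc of length 0. Attach each sink likewise with one incoming arc. We seek non-negative integer arc flows $f_s$, one for each $s\in\mathcal S$, subject to two conditions:

- each $f_s$ is conserved at every original vertex of the host;
- on each pendant arc, $\sum_ssf_s$ equals the mass of its source or sink.

The objective is $\sum_ss^\alpha\sum_a\mathrm{length}(a)f_s(a)$.

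Any solution decomposes into paths and cycles. Sending mass $s$ between the ends of each unit path of $f_s$ gives a plan. Its cost is at most the objective, by subadditivity and $\mathrm{dist}\ge M$.

Conversely, take an integral minimizer $X$ of $\sum\mathrm{dist}(i,j)X_{ij}^\alpha$. Cut its entries as in (5), and route each packet on a simple shortest path. This gives a solution of objective at most $(1+\varepsilon)\sum\mathrm{dist}(i,j)X_{ij}^\alpha$. In it, at most $N$ packets enter or leave any vertex.

A tree decomposition of width $O(\tau)$ can be computed within the stated time. We run the usual dynamic program on it, processing one arc at a time. A state records, for every vertex of the bag and every $s\in\mathcal S$, the net flow of $f_s$ on the arcs processed so far. We restrict this integer to $[-N,N]$. The condition at a vertex is checked when the vertex is forgotten. There are $(2N+1)^{O(\tau|\mathcal S|)}$ states per bag, and the solution constructed above is among those considered. ∎

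### Proof of Theorem 2

We construct an oracle with ratio $1+O(\varepsilon)$ for total mass $N\le n^{O(1/\varepsilon)}$. Proposition 1 and a rescaling of $\varepsilon$ then give the theorem.

Let $\eta\doteq\varepsilon J_0/(2nN)$. An optimal vertex $X$ is integral, so it uses only pairs with $M_{ij}\le J_0$. Also, $\eta\sum X_{ij}^\alpha\le\eta N\le\varepsilon\cdot\mathrm{opt}$. It suffices to sample a host of treewidth $(\log n/\varepsilon)^{O(1)}$ such that
$$\mathbb E\,\mathrm{dist}(i,j)\le(1+O(\varepsilon))M_{ij}+O(\eta)\qquad\text{whenever }M_{ij}\le J_0. \tag{6}$$
Indeed, $\sum\mathrm{dist}(i,j)X_{ij}^\alpha-\mathrm{opt}$ is then non-negative with expectation $O(\varepsilon)\,\mathrm{opt}$. Markov's inequality and Proposition 2 give the required ratio with probability at least $1/2$. Taking the best of $O(\log(n/\varepsilon))$ trials per call allows a union bound over all oracle calls.

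**Doubling metrics.** Choose a maximal set of points at mutual distance more than $\eta$. Attach every other point, by an edge of length $\eta$, to a chosen point within distance $\eta$. Split the chosen points into the connected components of the relation "distance at most $J_0+2\eta$". Each component has bounded doubling dimension and aspect ratio polynomial in $nN/\varepsilon$. Apply Fact 2 to each component. The triangle inequality shows that the result is a host satisfying (6).

**Minor-free metrics.** Delete the edges longer than $J_0$, and raise all remaining lengths to at least $\eta/n$. No distance decreases, and a distance of at most $J_0$ increases by at most $\eta$. Each component has aspect ratio polynomial in $nN/\varepsilon$. Apply Fact 2 to each component.

**The line.** Split the sorted points into two halves at a position $z$, and recurse on both halves. Consider a point of the current group at distance $u\le J_0^{1/p}$ from $z$. Round $u$ up to the nearest number $\hat u$ of the form $\varepsilon\eta^{1/p}(1+\varepsilon)^k$ with $k\ge0$.

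For each half and each rounded value, create a source hub and a sink hub. Add arcs of length 0 from each source to its hub, and from each sink hub to its sinks. Join each source hub with value $\hat u$ to each sink hub with value $\hat u'$ in the opposite half, by an arc of length $(\hat u+\hat u')^p$. Finally, join source $i$ to sink $i$ by an arc of length 0.

Sources have no incoming arcs and sinks have no outgoing arcs. For $i\ne j$, the only possible path therefore uses the two hubs of the split that separates $i$ from $j$. This path exists when $M_{ij}\le J_0$. Whenever it exists,
$$|x_i-x_j|\le\hat u+\hat u'\le(1+3\varepsilon)\max(|x_i-x_j|,\eta^{1/p}).$$
So the graph is a host satisfying (6).

Give each node of the recursion a bag containing its hubs and those of its ancestors. At a leaf, add the source and the sink located there. This is a tree decomposition of width $O(\varepsilon^{-1}\log n\,\log(nN/\varepsilon))$. ∎

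### Proof of Proposition 3

We give an $18$-approximation for total mass $N\le n^{O(1)}$. Proposition 1 with $\varepsilon=1/9$ then gives the ratio 20.

**Step 1: few length scales.** Let $\ell_1$ be the largest power of $B$ that is at most $J_0/(2nN)$. Put $\ell_h\doteq\ell_1B^{h-1}$, and let $H$ be the first index with $\ell_H>J_0$. Then $H=O(\log n/\log B)$. Define
$$M'_{ij}\doteq\min(\max(M_{ij},\ell_1),\ell_H),$$
with cost function $J'$ and optimum $\mathrm{opt}'$. By (3), $\mathrm{opt}'\le\mathrm{opt}+\ell_1N\le2\,\mathrm{opt}$.

It suffices to find a vertex $P$ with $J'(P)\le9\,\mathrm{opt}'$. If $J'(P)\le J_0$, integrality shows that $P$ uses no pair with $M'_{ij}=\ell_H$, so $J(P)\le J'(P)$. Otherwise $J_0<J'(P)\le18\,\mathrm{opt}$, and we return the linear start.

Form a tree whose leaves, at height 0, are the $n$ sources and the $n$ sinks. Leaf $v$ has mass $m_v$. The *clusters* at height $h\in\{1,\dots,H\}$ are the classes of leaves under the relation $M'\le\ell_h$. Clusters at different heights count as distinct even if they are equal as sets. Then $M'_{ij}=\ell_h$, where $h$ is the height of the lowest common ancestor of source $i$ and sink $j$.

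For a cluster $S$, let $h(S)$ be its height, $S^+$ its sources and $S^-$ its sinks. For a vector $a$, write $a(S^\pm)$ for its sum over $S^\pm$. Put $\mu(S)\doteq m(S^+)-m(S^-)$.

**Step 2: certificates.** A *certificate* gives each non-root cluster $S$ two numbers $y_S^\pm\ge0$ and a vector $a^S$ with $0\le a^S_v\le m_v$ for $v\in S$. We require
$$y_S^+-y_S^-=\mu(S),\qquad y_S^\pm\le a^S(S^\pm),\qquad a^A(S^\pm)\le y_S^\pm, \tag{7}$$
the last for every non-root cluster $A$ strictly above $S$. The value of the certificate is
$$\Phi\doteq\ell_1\sum_vm_v^\alpha+\sum_S\ell_{h(S)+1}\sum_{v\in S}(a^S_v)^\alpha.$$
The vectors of different clusters need not be comparable entry by entry.

**Lemma 1.** *Every plan $P$ yields a certificate with $\Phi\le4J'(P)$. Every certificate yields, in polynomial time, a plan $P$ with $J'(P)\le\Phi$.*

*Proof.* Given $P$, let $a^S_v$ be the mass of $v$ matched outside $S$, and let $y_S^\pm=a^S(S^\pm)$. Then (7) holds. By subadditivity, an entry $P_{ij}$ with $M'_{ij}=\ell_h$ contributes at most $(\ell_1+\dots+\ell_h)P_{ij}^\alpha\le2\ell_hP_{ij}^\alpha$ to $\Phi$ at each of its two ends.

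Conversely, given a certificate, we define vectors $g^S$ from the bottom up. At a leaf, $g^v=m_v$. At a cluster $S$, let $\bar g^S$ be the concatenation of the vectors of its children. On each side $S^\pm$, obtain $g^S$ by keeping the largest entries of $\bar g^S$ up to a total of $y_S^\pm$. At most one entry per side is cut, and the remaining entries are set to zero. At the root, put $g=0$.

Fix a side, and write $\mathrm{top}_k$ for the sum of the $k$ largest entries on that side. We claim that the construction is possible, and that
$$\mathrm{top}_k(g^S)\ge\mathrm{top}_k(a^A|_S)\qquad\text{for all }k\text{ and all non-root }A\text{ strictly above }S.$$
This holds at the leaves. Such inequalities are preserved by concatenation. Induction therefore gives $\mathrm{top}_k(\bar g^S)\ge\mathrm{top}_k(a^A|_S)$ for all non-root $A$ at or above $S$. Taking $A=S$ and using (7) shows that $\bar g^S$ has enough mass. Moreover,
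$$\mathrm{top}_k(g^S)=\min\big(y_S^\pm,\ \mathrm{top}_k(\bar g^S)\big),$$
so the last inequality of (7) proves the claim.

The same identity shows that, on each side, $g^S$ majorizes the vector obtained by scaling $a^S$ down to total $y_S^\pm$. Karamata's inequality for the concave increasing function $x^\alpha$ gives
$$\sum_v(g^S_v)^\alpha\le\sum_v(a^S_v)^\alpha. \tag{8}$$

By the equation in (7), the vector $\bar g^S-g^S$ has equal source and sink mass. Match it by any plan supported on a forest. Root the forest and charge each entry to its child endpoint. Each endpoint is charged at most once, so this plan costs at most $\ell_{h(S)}\sum_v(\bar g^S_v)^\alpha$. The sum of these plans over all clusters has the required marginals. By (8) and subadditivity, it costs at most $\Phi$. ∎

**Step 3: a monotone system.** Insert auxiliary nodes so that each node has at most two children and the tree has depth $O(H\log n)$. Introduce variables $z^\pm_{w,A}\ge0$ for each node $w$ and each non-root cluster $A$ at or above $w$. At a leaf $v$, the variable of its own side, denoted $z_{v,A}$, is at most $m_v$, and the other is 0. At internal nodes $w$ and non-root clusters $S$, impose $y_S^\pm\ge0$ and
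$$\begin{gathered}z^\pm_{w,A}\le\sum_{w'\text{ child of }w}z^\pm_{w',A},\qquad y_S^+-y_S^-=\mu(S),\\ y_S^\pm\le z^\pm_{S,S},\qquad z^\pm_{S,A}\le y_S^\pm\quad(A\text{ strictly above }S).\end{gathered} \tag{9}$$
The objective is $\Phi$ with $a^A_v=z_{v,A}$.

A solution of (9) gives a certificate of no greater value. For each $A$, keep $z^\pm_{A,A}$ and decrease the variables $z^\pm_{w,A}$ below it, from the top down, until the first constraints of (9) are equalities. The leaf values then satisfy (7).

In the other direction, an integral plan gives an integral solution of (9) with entries in $[0,N]$. Take its certificate from Lemma 1 and sum each $a^A$ over subtrees.

**Step 4: rounding around the current plan.** Assign a *rank* to each variable. At a node of depth $k$, the variables $z_{w,A}$ with $w\ne A$ have rank $3k$. If the node is a non-root cluster $S$, then $y_S$ has rank $3k+1$ and $z_{S,S}$ has rank $3k+2$. Every inequality in (9) bounds a variable by a sum of variables of higher rank. Let $R=O(H\log n)$ be an integer exceeding all ranks.

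Fix a rational $\theta\in(0,1/2]$ with $4(2\theta)^\alpha\le1/2$, and define
$$\Gamma\doteq\{k2^j\theta/R:\ k,j\in\mathbb Z,\ |k|\le2R/\theta,\ 0\le j\le\log N\}.$$
This set has $(\log n)^{O(1)}$ elements.

**Lemma 2.** *For every vertex $P$, system (9) has a solution of value at most $4\,\mathrm{opt}'+J'(P)/2$ in which each variable differs from its value for $P$ by an element of $\Gamma$.*

*Proof.* For $0\le\rho\le R$, put
$$F_\rho(a,b)\doteq\max_{|s-\theta|\le\theta\rho/R}\big((1-s)a+sb\big)=a+\theta(b-a)+\frac{\theta\rho}R|b-a|.$$
All the weights $s$ lie in $[0,2\theta]\subseteq[0,1]$. Hence $F_\rho$ is non-decreasing in $a$, $b$ and $\rho$, is subadditive in $(a,b)$, and lies between $a$ and $b$. For $a,b\ge0$, it is at most $a+2\theta b$.

Consider a variable of rank $\rho$. Let $a$ be its value for an optimal vertex and $b$ its value for $P$. We give it a new value in
$$[F_\rho(a,b),\,F_{\rho+1}(a,b)]\cap(b+\Gamma).$$
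This set is non-empty. If $a=b$, it contains $b$. Otherwise, choose $j\ge0$ with $2^j\le|a-b|<2^{j+1}$. The interval has length at least $2^j\theta/R$ and lies within $2^{j+1}$ of $b$, so it meets $b+\Gamma$.

The variables $y_S^+$ and $y_S^-$ have the same rank and the same difference $a-b$. We give them the same offset from their values for $P$, which preserves their equation. Non-negativity and the leaf constraints hold because every new value lies between $a$ and $b$.

Now take an inequality of (9) whose left side has rank $\rho$. Let $(a_i,b_i)$ be the pairs for the variables on its right side. Both old solutions satisfy the inequality, so the new left side is at most
$$F_{\rho+1}(a,b)\le F_{\rho+1}\Big(\sum_ia_i,\sum_ib_i\Big)\le\sum_iF_{\rho+1}(a_i,b_i).$$
This is at most the new right side, since those variables have rank at least $\rho+1$.

Finally, $(a+2\theta b)^\alpha\le a^\alpha+(2\theta)^\alpha b^\alpha$. By Lemma 1, the new objective is at most $4\,\mathrm{opt}'+4(2\theta)^\alpha J'(P)$. ∎

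**Step 5: the algorithm.** Each node carries $O(H)$ variables. Each constraint involves only one node and its at most two children, and the objective is a sum over leaves. Dynamic programming therefore finds the best solution with offsets in $\Gamma$ in time $n^{O(1)}|\Gamma|^{O(H)}$.

Convert this solution to a certificate, decode it by Lemma 1, and prune. The new vertex costs at most $4\,\mathrm{opt}'+J'(P)/2$. Beginning with the linear start for $M'$, after $\lceil\log(2n)\rceil$ rounds the cost is at most $9\,\mathrm{opt}'$. ∎

### Proof of Theorem 3

Sample an ultrametric by Fact 1, and round its non-zero values up to powers of $B$. The result $T$ is still an ultrametric, with $T\ge M$ and $\mathbb E\,T\le O(B\log n)M$. Let $P$ be the plan given by Proposition 3 for $T$, and let $X$ be optimal for $M$. Then
$$J(P)\le\sum_{ij}T_{ij}P_{ij}^\alpha\le20\sum_{ij}T_{ij}X_{ij}^\alpha.$$
The right-hand side has expectation $O(B\log n)\,\mathrm{opt}$, and Markov's inequality gives the first claim. For the second, take $B=\max(2,\lceil\log^\varepsilon n\rceil)$. ∎

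### Proof of Theorem 1

For $p\le1$, the cost $\|x-y\|^p$ is a metric of doubling dimension $O(d/p)$. Part 1 thus follows from Theorem 2.

For part 2, it is enough to take $d=2$. Start from an instance of Fact 3, and put $K\doteq(2s)^{-1/2}$. We may assume $1\le K\le L$.

**Step 1: a network.** Create a node for each vertex $u\in V_1\cup V_2$, and a *label node* $(u,a)$ for each $a\in\Sigma$. Create the following arcs:

- $u\to(u,a)$ of capacity $\deg u$, for $u\in V_1$;
- $(v,b)\to v$ of capacity $\deg v$, for $v\in V_2$;
- a *middle arc* $(u,a)\to(v,b)$ of capacity 1, for each edge $e=uv$ and each $(a,b)\in R_e$.

The *balance* of a node is $\deg u$ for $u\in V_1$, is $-\deg v$ for $v\in V_2$, and is 0 for a label node. Let $W$ be the number of nodes and $m$ the number of arcs.

**Step 2: the points.** Number the nodes $k=0,\dots,W-1$, and represent each by a horizontal line, its *wire*. If node $k$ is a label node, its wire has height $k/W$. If it is a vertex $u$, its wire has height $k/W+1+\lceil(\deg u)^{(1-\alpha)/p}\rceil$.

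Distinct wires are at least $1/W$ apart, and label wires are less than 1 apart. The distance $\ell$ between the wire of $u$ and any label wire satisfies
$$(\deg u)^{1-\alpha}\le\ell^p\le4^p(\deg u)^{1-\alpha}. \tag{10}$$
Choose positive integers $\Lambda$ and $1/\delta$, polynomial in $L$, such that
$$\Lambda^p|E|^{\alpha-1}\ge L,\qquad W^{-p}\delta^{\alpha-1}\ge L. \tag{11}$$
We place three kinds of points.

*Heavy atoms.* For the $k$-th arc, $1\le k\le m$, put a source on the wire of its tail and a sink on the wire of its head. Both have abscissa $k\Lambda$ and mass equal to the capacity of the arc.

*Correcting atoms.* On each wire, add sources or sinks of mass $\delta$ until source mass minus sink mass equals the balance of the node. Choose an integer $R$, polynomial in $L$, such that each wire now has total source mass and total sink mass at most $R\delta$. Put the correcting atoms at abscissas $\eta,2\eta,\dots$, where $1/\eta>R$ is an integer with
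$$W(m\Lambda+R)R^p\eta^{p-1}\le1. \tag{12}$$
Since $p>1$, we can take $1/\eta$ polynomial in $L$.

*Relays.* On each wire, put a point at each abscissa $(k+\frac12)\eta$ with $0\le k<m\Lambda/\eta$. It is both a source and a sink of mass $\delta$.

Correcting atoms and relays are called *light*. All the points are distinct, their number is $n=L^{O(1)}$, and total source mass equals total sink mass.

**Step 3: if the value is 1.** A satisfying labeling selects one arc at each vertex and one middle arc for each edge. Saturating these arcs gives a flow with the prescribed balances. For each selected arc, match its two heavy atoms completely. By (10), this costs at most $(2\cdot4^p+1)|E|$.

The mass remaining on each wire is balanced. Leaving the relays aside, cut it into at most $R$ requests, each asking to move mass $\delta$ from one point of the wire to another.

Request number $q$ uses the relays between its endpoints whose index $k$ is congruent to $q$ modulo $R$. Its origin sends $\delta$ to the first such relay, that relay sends its own $\delta$ to the next, and so on up to the destination. Different requests use different relays. Unused relays are matched to themselves at no cost.

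Each hop has length at most $R\eta$, and there are at most $m\Lambda/\eta+R$ hops per wire. By (12), all hops together cost at most 1. Hence
$$\mathrm{opt}\le(2\cdot4^p+2)|E|. \tag{13}$$

**Step 4: if the value is at most $s$.** Let $P$ be any plan. Call an entry between different wires *legal* if it joins the two heavy atoms of one arc.

Consider any other entry, of mass $x$, between different wires. Either it has a light end, so that $x\le\delta$ and its length is at least $1/W$, or it joins heavy atoms of different arcs, so that $x\le|E|$ and its length is at least $\Lambda$. In both cases, (11) shows that it costs at least $Lx$.

Contract each wire to its node. The plan becomes a flow with the prescribed balances. Decompose it into cycles and paths from $V_1$ to $V_2$, the paths having total mass $|E|$. The paths that use an illegal entry carry at most $J(P)/L$.

Every other path has the form $u\to(u,a)\to(v,b)\to v$. For a vertex $u$ on either side, let $f(u,a)$ be the mass of these paths through $(u,a)$. Then $\sum_af(u,a)\le\deg u$. Call the label $(u,a)$ *large* if $f(u,a)\ge(\deg u)/K$, and *small* otherwise. Each vertex has at most $K$ large labels.

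For a small label, (10) shows that the legal entry between $u$ and $(u,a)$ costs at least
$$(\deg u)^{1-\alpha}f(u,a)^\alpha\ge K^{1-\alpha}f(u,a).$$
The legal paths through small labels therefore carry at most $J(P)/K^{1-\alpha}$.

Suppose there are $T$ middle arcs between large labels. Choose a uniformly random large label independently at each vertex that has one. In expectation, this satisfies at least $T/K^2$ edges. So $T\le K^2s|E|=|E|/2$, and each of these arcs carries mass at most 1. Altogether,
$$|E|\le\frac{J(P)}L+\frac{J(P)}{K^{1-\alpha}}+\frac{|E|}2,\qquad\text{and so}\qquad J(P)\ge\frac{K^{1-\alpha}|E|}4. \tag{14}$$

The gap between (13) and (14) is $\Omega(s^{-(1-\alpha)/2})$, and normalizing the marginals does not change it. For a small constant $s$, it exceeds any given constant. For $s=2^{-\log^{1-\varepsilon/2}L}$ and large $L$, it exceeds $2^{\log^{1-\varepsilon}n}$, because $n=L^{O(1)}$. Fact 3 completes the proof. ∎

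### Proof of Theorem 4

Let $P_0$ be the given $\beta$-approximation, so that $J(P_0)\le\beta\cdot\mathrm{opt}_\lambda$. Put $\kappa\doteq1/(\lambda(1-t))$. Discard rows and columns of zero mass.

**Step 1: a lower bound.** The function $\psi(u)\doteq\alpha u+1-\alpha-u^\alpha$ is non-negative on $\mathbb R_+$ and decreasing on $[0,1]$. Every plan satisfies $\mathcal D(P)=\sum Q_{ij}\psi(P_{ij}/Q_{ij})$. Let $h\doteq\psi(1/2)\in(0,1/2]$.

If $P_{ij}\le Q_{ij}/2$, the entry contributes at least $h\kappa Q_{ij}$ to (2). Otherwise it contributes at least $M_{ij}Q_{ij}^\alpha/2$. Therefore
$$G\doteq\sum_{ij}\min(M_{ij}Q_{ij}^\alpha,\ \kappa Q_{ij})\le\mathrm{opt}_\lambda/h.$$
Call an entry *bad* if $M_{ij}Q_{ij}^\alpha>\kappa Q_{ij}$, and *good* otherwise. Let $q$ be the $Q$-mass of the bad entries. Then $G=\kappa q+\sum_{\text{good}}M_{ij}Q_{ij}^\alpha$.

If $q>1/100$, return $P_0$. Its regularized cost is at most $J(P_0)+\kappa\le J(P_0)+100G$. Assume from now on that $q\le1/100$.

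**Step 2: removing bad rows and columns.** Call row $i$ bad if $\sum_{j:(i,j)\text{ bad}}c_j>1/10$, and define bad columns symmetrically. The bad rows have total mass at most $10q$, and so do the bad columns.

Let $A$ be the part of $P_0$ lying in a bad row or a bad column. Let $r',c'$ be the marginals of $P_0-A$. They vanish on the bad rows and columns, and their total mass is $\sigma\ge1-20q\ge4/5$. The matrix $Q'\doteq r'c'^\top/\sigma$ has these marginals and satisfies $Q'\le\frac54Q$.

**Step 3: emptying the bad entries of $Q'$.** Take a bad entry $(i,j)$ with $Q'_{ij}>0$. Let $\Omega_{ij}$ be the set of $(k,l)$ such that $(i,l)$, $(k,j)$ and $(k,l)$ are all good. Since row $i$ and column $j$ are not bad,
$$Q'(\Omega_{ij})\ge\sigma-\tfrac1{10}-\tfrac1{10}-\tfrac54q\ge\tfrac12.$$
For every such $(i,j)$ and every $(k,l)\in\Omega_{ij}$, subtract $Q'_{ij}Q'_{kl}/Q'(\Omega_{ij})$ from the entries $(i,j)$ and $(k,l)$, and add it to the entries $(i,l)$ and $(k,j)$. Call the result $P'$.

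These changes preserve the marginals and empty every bad entry. A good entry loses at most the fraction $\frac52q<1$ of its mass, and gains at most four times its value in $Q$. Hence $0\le P'\le6Q$, and $P'$ is supported on good entries. The total mass subtracted is at most $\frac52q$.

Return the plan $P\doteq A+P'$. We have $P_{ij}^\alpha Q_{ij}^{1-\alpha}\ge\min(P_{ij},Q_{ij})$, and $r'c'^\top\le\min(Q,Q')$ entrywise. It follows that
$$\mathcal D(P)\le\sum_{ij}[Q_{ij}-P'_{ij}]_+\le(1-\sigma^2)+\tfrac52q\le43q.$$
Also, $J(P)\le J(P_0)+6\sum_{\text{good}}M_{ij}Q_{ij}^\alpha$. The regularized cost of $P$ is therefore at most $J(P_0)+43G$.

In both cases the ratio is at most $\beta+100/h$, which proves the theorem with $C_t=100/h$. ∎
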